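# How Long Does Self-Improvement Last? Compounding Guarantees for Direct Nash Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Nash Optimization (DNO) guarantees that each checkpoint is preferred to the one just before it. General preferences are intransitive, so the final model may still lose to the initial one. We ask for how many iterations the improvement compounds, and whether it can be made to compound forever.

With KL coefficient $\eta$, the time scale is $\pi^2\eta$ iterations, whatever the preference and the number of responses. Up to that time, the ranking of an old checkpoint, a new checkpoint and their logit average cannot be fully reversed. At most three iterations later, it can. For head-to-head losses the threshold lies between $7.84\eta$ and $\pi^2\eta+3$, and $\pi^2$ is again the exact constant for nearby checkpoints. The proof rests on a sharp isoperimetric inequality for preferences, which also shows that the infimum of the periods of zero-sum replicator dynamics with payoffs in $[-1,1]$ is $\pi^2$.

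We then give an annealing schedule for regularized DNO under which **every checkpoint beats every earlier checkpoint** and the last iterate has exploitability $O(t^{-1/3})$. No constant choice of the parameters has the first property.

## 1 Introduction

Rosset et al. (2024) proposed DNO for post-training language models against general preferences. Each iteration tilts the policy toward the responses with the highest win rate against that same policy. The uniform mixture of the iterates approaches a Nash equilibrium, but a mixture of large models is impractical to deploy. The case for deploying one checkpoint rests on *monotonic improvement*: each iterate is preferred to its predecessor.

Under a reward model, successive increases in expected reward add up. DNO is designed for preferences that have no reward model, where a sequence of wins can end in a loss. This raises our question: **how many monotonic improvements can be chained before the model loses to an earlier version of itself?** That self-play eventually cycles is well known. We know of no result that determines how soon it can.

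Our answer has three ingredients.

1. The gain from one DNO step is exactly $\eta$ times the *symmetrized* KL divergence between the two policies. The total gain therefore controls the length of the training path.
2. The difference between the total gain and the end-to-end gain is an area enclosed by that path. We bound it by a sharp isoperimetric inequality.
3. Regularized Nash equilibria are totally ordered: a less regularized one always beats a more regularized one. One DNO update per iteration can follow them closely enough to inherit this order exactly.

The first two give the time scale $\pi^2\eta$ (Theorem 1). The third gives improvement that never expires (Theorem 2). Section 5 supplies the matching examples (Theorem 3). Proofs are in the Appendix.

## 2 Preliminaries

We fix a prompt and a finite response set $\mathcal Y$. All inequalities hold prompt by prompt and can be averaged over prompts. Policies are written $p,q$, so $\pi$ is always the circle constant. Checkpoints and the reference policy $p_{\rm ref}$ have full support.

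A general preference satisfies $\mathcal P(y\succ y')+\mathcal P(y'\succ y)=1$. The matrix $A=2\mathcal P-1$ is skew-symmetric with entries in $[-1,1]$. Writing $A(u,v)=u^\top Av$,

$$\mathcal P(p\succ q)=\tfrac12+\tfrac12A(p,q),\qquad \operatorname{gap}(p):=\max_q\mathcal P(q\succ p)-\tfrac12 .$$

We say that $p$ *beats* $q$ if $A(p,q)>0$. Nash equilibria are the policies with zero gap.

Products and square roots of vectors are coordinatewise, $u\cdot v$ is the dot product, and $|u|$ is the Euclidean norm. Define

$$J(p,q)=(p-q)\cdot\log(p/q),\qquad d(p,q)=|\sqrt p-\sqrt q|.$$

Here $J$ is the sum of the two KL divergences. We use the standard bounds $J\ge4d^2$ and $\|p-q\|_1\le2d$.

**DNO.** Let $r_t(y)=\mathcal P(y\succ p_t)$. When the regression step is solved exactly, regularized DNO (Rosset et al., 2024, Algorithm 3, Option I) performs

$$p_{t+1}\ \propto\ p_t^{\,1-\tau_t/\eta_t}\;p_{\rm ref}^{\,\tau_t/\eta_t}\;\exp(r_t/\eta_t).\tag{1}$$

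DNO itself is the case $\tau_t=0$. We study these exact updates, except in Corollary 1.

**Regressions and reversals.** For $s<t$, a *regression* occurs if $p_s$ beats $p_t$. Let $m\propto\sqrt{p_sp_t}$ be the policy with averaged logits. A *reversal* is a regression in which, in addition, $p_s$ beats $m$ and $m$ beats $p_t$. All three comparisons then run against the direction of training.

## 3 Compounding Monotonic Improvement

### 3.1 Derivation

Call a step from $p$ to $p'$ **$\eta$-improving** if

$$\mathcal P(p'\succ p)\ge\tfrac12+\eta J(p',p).\tag{2}$$

DNO satisfies (2) with equality. Indeed, $\log(p'/p)$ equals $Ap/(2\eta)$ up to a constant, and the dot product with $p'-p$ gives $J=A(p',p)/(2\eta)$. This adds the second KL divergence to the one-step bound of Rosset et al. The proximal update $p'\propto p\exp(Ap'/(2\eta))$ satisfies the same identity, so the results below cover it too.

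### 3.2 Theoretical Analysis

**Theorem 1.** *Let $p_0,\dots,p_n$ be policies such that the step from $p_t$ to $p_{t+1}$ is $\eta_t$-improving, and suppose*

$$\theta:=\frac1{2\pi}\sum_{t<n}\frac1{\eta_t}<\pi .$$

*Let $d=d(p_n,p_0)$, let $\varphi$ be the angle between $\sqrt{p_n}$ and $\sqrt{p_0}$, and let $m\propto\sqrt{p_0p_n}$. Then*

$$\tfrac13A(p_n,p_0)+\tfrac23\cos\varphi\,\big[A(m,p_0)+A(p_n,m)\big]\ \ge\ \frac4\pi\,d^2\cot\theta,\tag{3}$$

$$\mathcal P(p_n\succ p_0)\ \ge\ \frac12+\frac2\pi\,d^2\Big(\cot\theta-\frac{\sin\varphi}3\Big).\tag{4}$$

*Moreover, $p_n=p_0$ only if all the $p_t$ are equal. In continuous time, every nonconstant periodic orbit of the replicator dynamics $\dot p=p\,(Ap)$ has period at least $\pi^2$.*

The theorem applies to any window of a run. The right-hand sides depend only on the endpoints and the step sizes. For constant $\eta$ we have $\theta=n/(2\pi\eta)$, which gives the middle column below. The last column comes from Theorem 3.

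| Event after $n$ improving steps | Impossible when | Occurs on some instance with |
|---|---|---|
| Reversal | $n\le\pi^2\eta$ | $n\le\pi^2\eta+3$ |
| Regression at angle $\varphi$ | $n\le(\pi^2-\frac{2\pi}3\sin\varphi)\eta$ | $n\le\pi^2\eta+3$, $\varphi$ arbitrarily small |
| Any regression | $n\le2\pi\arctan(3)\,\eta\approx7.848\eta$ | $n\le\pi^2\eta+3$ |
| Nonconstant closed cycle | $n<2\pi^2\eta$ | $n=(2\pi^2+o(1))\eta$ |

The guarantee also tolerates inexact training.

**Corollary 1.** *Suppose instead that each $p_{t+1}$ is within $d$-distance $\xi_t$ of an $\eta_t$-improvement of $p_t$, and let $\Xi=\sum_t\xi_t$. If $\theta<\arctan3$, then*

$$\mathcal P(p_n\succ p_0)\ \ge\ \frac12-\Xi-\frac{2\,\Xi^2}{\pi(\arctan3-\theta)}.$$

## 4 Annealed Algorithm – Improving over Every Earlier Checkpoint

Theorem 1 protects a run only while $\sum_t1/\eta_t$ stays bounded. Convergence to equilibrium generally requires this sum to diverge, so smaller steps only postpone the difficulty.

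A different remedy comes from the regularized equilibria $q_\lambda\propto p_{\rm ref}\exp(\lambda Aq_\lambda)$, which correspond to $\tau=1/(2\lambda)$. Skew-symmetry gives

$$J(q_{\lambda'},q_\lambda)=(q_{\lambda'}-q_\lambda)\cdot(\lambda'Aq_{\lambda'}-\lambda Aq_\lambda)=(\lambda'-\lambda)\,A(q_{\lambda'},q_\lambda).\tag{5}$$

Every preference is therefore transitive along this path. Algorithm 1 follows the path with one update per value of $\lambda$.

> **Algorithm 1: Annealed DNO**
>
> **Input:** preference $\mathcal P$, reference policy $p_{\rm ref}$, constant $c>0$, and any $L\ge1+\log(1/\min_yp_{\rm ref}(y))$.
>
> 1. Set $p_0=p_{\rm ref}$ and $\lambda_0=\varepsilon=c/L$.
> 2. For $t=0,1,2,\dots$:
>    - Apply (1) with $\tau_t=\dfrac1{2\lambda_t}$ and $\eta_t=\dfrac{1+\lambda_t^2}{2\lambda_t}$.
>    - Set $\lambda_{t+1}=\lambda_t+\dfrac{\varepsilon}{1+\lambda_t^2}$.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every preference and every $p_{\rm ref}$ that is not already a Nash equilibrium, Algorithm 1 satisfies*

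$$\mathcal P(p_t\succ p_s)>\tfrac12\quad\text{for all }0\le s<t,\qquad\qquad \operatorname{gap}(p_t)\le\Big(\frac{L^4}{ct}\Big)^{1/3}\quad\text{for all }t\ge1 .$$

The schedule is fixed in advance, and only $p_t$ and $p_{\rm ref}$ are stored. Each update uses win rates against the current policy alone.

The first inequality has no error term, and it does not follow from (5) and an ordinary tracking bound. The margins in (5) can be arbitrarily small, so even a tiny tracking error could change their sign. The proof instead shows that the tracking error changes slowly *relative to its own size*.

## 5 Worst-Case Instances

**Theorem 3.**

*(a) For every $\eta>0$, some run of DNO has a reversal between $p_0$ and $p_n$, with $\varphi$ arbitrarily small, at*

$$n=\Big\lfloor\frac{\pi}{\arctan(1/(\pi\eta))}\Big\rfloor+1\ \le\ \pi^2\eta+3 .$$

*(b) For every $\theta\in(0,\pi)$, there are runs of DNO with $n/(2\pi\eta)=\theta$ along which $\varphi\to0$ and $(\mathcal P(p_n\succ p_0)-\frac12)/d^2\to\frac2\pi\cot\theta$.*

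*(c) If $n\ge3$ and $\eta<\cot(\pi/n)/(2\pi)$, some preference admits a nonconstant closed cycle of $n$ $\eta$-improving steps. There are also replicator orbits with periods arbitrarily close to $\pi^2$.*

*(d) For all constants $\eta>0$ and $\tau\ge0$, update (1) started at $p_{\rm ref}$ has a regression on some instance.*

*(e) For every $\delta>0$, some run of DNO has $\mathcal P(p_2\succ p_0)<2\delta$.*

Part (b) shows that the cotangent in (4) is optimal at every horizon. Part (d) shows that Theorem 2 needs time-varying parameters. Part (e) shows that with large steps, two monotonic improvements can amount to an almost certain loss. At $\eta=0.1$, part (a) gives a reversal after three iterations.

## 6 Related Work

**Monotonic improvement.** DNO builds on the self-play methods of Munos et al. (2024) and Swamy et al. (2024). Its one-step inequality is the closest earlier result. Tsai et al. (2026) point out that this inequality concerns only the previous iterate.

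**Cycling.** Recurrence and divergence of multiplicative-weights dynamics in zero-sum games are well established (Akin and Losert, 1984; Mertikopoulos et al., 2018; Bailey and Piliouras, 2018). Boone and Piliouras (2019) study periodicity with three strategies. Y. Chen et al. (2026) give conditions for oscillation and stability of iterative IPO and DPO. These works concern long-run behavior, whereas Theorem 1 bounds the time of the first failure. Yorke (1969) bounds periods of general flows in terms of a Euclidean Lipschitz constant. Our sharp bound uses only the range of the payoffs.

**Last-iterate convergence.** Annealing a regularizer is an established idea (e.g., Sokota et al., 2023), and $q_\lambda$ is the logit equilibrium path of McKelvey and Palfrey (1995). Extragradient and optimistic methods reduce the gap faster than Algorithm 1 (Zhou et al., 2025; S. Chen et al., 2025), but their guarantees do not order the checkpoints. Double oracle (McMahan et al., 2003) produces mixtures that tie or beat all earlier ones, by storing a growing population and solving the game restricted to it. To our knowledge, Theorem 2 is the first such guarantee for a convergent self-play update that keeps no population.

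**Geometric tools.** The constant $2/\pi$ in Lemma 1 is the known spectral bound for bounded skew-symmetric matrices, and carousel tournaments are known to attain it asymptotically (see Grzesik et al., 2023). The one-dimensional step in Lemma 2 adapts Lax's (1995) proof of the planar isoperimetric inequality. Square-root coordinates for replicator dynamics are the classical Shahshahani geometry. Ohga et al. (2023) used planar isoperimetry to bound oscillations of Markov chains.

## 7 Conclusion

DNO's improvements compound for about $\pi^2\eta$ iterations in the worst case, and annealing its regularizer makes them compound indefinitely.

One constant remains undetermined. For head-to-head losses between distant checkpoints, we locate it only in $[2\pi\arctan3,\ \pi^2]$. We have not optimized $c$ or the exponent $1/3$ in Theorem 2, and we make no claim about the margin-filtered practical variant of DNO.

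## Appendix: Detailed Proofs

### A. An isoperimetric inequality for preferences

Write $|u\wedge v|=(|u|^2|v|^2-(u\cdot v)^2)^{1/2}$.

**Lemma 1.** *For all $\psi,u,v\in\mathbb R^{\mathcal Y}$, we have $|A(\psi u,\psi v)|\le\frac2\pi|\psi|^2\,|u\wedge v|$.*

*Proof.* Both sides vanish if $u,v$ are dependent. Both are invariant under $v\mapsto v+\kappa u$ and $(u,v)\mapsto(\kappa u,v/\kappa)$, so we may assume $u\perp v$ and $|u|=|v|$.

Write $\psi_y(u_y,v_y)=b_y(\cos\gamma_y,\sin\gamma_y)$ with $b_y\ge0$. By skew-symmetry,

$$|A(\psi u,\psi v)|\le\tfrac12\sum_{y,y'}b_yb_{y'}|\sin(\gamma_y-\gamma_{y'})|.$$

Substitute the Fourier series $|\sin\gamma|=\frac2\pi-\frac4\pi\sum_{k\ge1}\frac{\cos2k\gamma}{4k^2-1}$. Each cosine contributes a negative multiple of $|\sum_yb_ye^{2ik\gamma_y}|^2$. The right side is therefore at most

$$\tfrac1\pi\Big(\sum_yb_y\Big)^2\le\tfrac1\pi|\psi|^2(|u|^2+|v|^2)=\tfrac2\pi|\psi|^2|u\wedge v|.\qquad\blacksquare$$

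The *action* of a curve $\psi(t)$ is $\int A(\dot x,x)\,\mathrm dt$, where $x=\psi^2$. It is the total advantage collected along the curve, and it does not depend on the parametrization.

**Lemma 2.** *Let $\psi$ be a piecewise smooth curve in the Euclidean unit ball, with length $\ell$, action $S$, and endpoints at distance $d$. Let $\Gamma$ be the action of the straight segment with the same start and end. For every $\vartheta\in(0,\pi)$,*

$$|S-\Gamma|\le\frac4\pi\Big(\frac{\ell^2}\vartheta-d^2\cot\vartheta\Big).$$

*Proof.* Parametrize $\psi$ on $[0,1]$ at constant speed $\ell$.

**Step 1: From action to area.** Let $f(t)=\psi(t)-\psi(0)$, $\phi(s,t)=\psi(0)+sf(t)$ and $x=\phi^2$. By convexity, $|\phi|\le1$ for $s\in[0,1]$. Put $\Gamma(t)=\int_0^1A(\partial_sx,x)\,\mathrm ds$, so that $\Gamma(0)=0$ and $\Gamma(1)=\Gamma$. Differentiating, and integrating by parts in $s$,

$$\Gamma'(t)=A(\partial_tx,x)\big|_{s=1}+2\int_0^1A(\partial_sx,\partial_tx)\,\mathrm ds .$$

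The first term integrates over $t$ to $S$. In the second, $\partial_sx=2\phi f$ and $\partial_tx=2s\phi\dot\psi$. Lemma 1 gives

$$|S-\Gamma|\le\frac8\pi\int_0^1|f\wedge\dot\psi|\,\mathrm dt .$$

**Step 2: From area to length.** The function $\rho=|f|$ is Lipschitz, with $\rho(0)=0$ and $\rho(1)=d$. Almost everywhere,

$$2|f\wedge\dot\psi|=2\rho\sqrt{\ell^2-\dot\rho^2}\le\frac{\ell^2-(\dot\rho^2-\vartheta^2\rho^2)}\vartheta ,$$

$$\dot\rho^2-\vartheta^2\rho^2=(\dot\rho-\vartheta\rho\cot\vartheta t)^2+\frac{\mathrm d}{\mathrm dt}\big(\vartheta\rho^2\cot\vartheta t\big).$$

Since $\rho(t)\le\ell t$, the boundary term at $0$ vanishes. Hence $\int_0^1(\dot\rho^2-\vartheta^2\rho^2)\,\mathrm dt\ge\vartheta d^2\cot\vartheta$, and the lemma follows. $\blacksquare$

### B. Proofs of Theorem 1 and Corollary 1

**Step 1: The training path is short.** Join $p_t$ to $p_{t+1}$ by the mixture $x(s)=(1-s)p_t+sp_{t+1}$, and let $\psi=\sqrt x$. This piece has action $A(p_{t+1},p_t)$. With $J_t=J(p_{t+1},p_t)$,

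$$\int_0^1|\partial_s\psi|^2\,\mathrm ds=\frac14\sum_y\int_0^1\frac{(p_{t+1}(y)-p_t(y))^2}{x(s)(y)}\,\mathrm ds=\frac{J_t}4,$$

so the piece has length at most $\sqrt{J_t}/2$. By (2), the whole path has action $S\ge\sum_t2\eta_tJ_t$. By Cauchy–Schwarz, its length satisfies

$$\ell^2\le\frac14\Big(\sum_t\frac1{2\eta_t}\Big)\Big(\sum_t2\eta_tJ_t\Big)\le\frac{\pi\theta}4\,S.\tag{6}$$

Lemma 2 with $\vartheta=\theta$ now gives $\Gamma\ge\frac4\pi d^2\cot\theta$.

**Step 2: Evaluating the chord.** On the straight segment from $\sqrt{p_0}$ to $\sqrt{p_n}$,

$$x(s)=(1-s)^2p_0+2s(1-s)M+s^2p_n,\qquad M=\sqrt{p_0p_n}=(\cos\varphi)\,m .$$

Thus $A(\partial_sx,x)=2s(1-s)A(p_n,p_0)+2(1-s)^2A(M,p_0)+2s^2A(p_n,M)$. Integrating shows that $\Gamma$ is the left side of (3), which proves (3).

Let $u=\sqrt{p_n}-\sqrt{p_0}$ and $v=\sqrt{p_n}+\sqrt{p_0}$. Then $M=(p_0+p_n-u^2)/2$ and $uv=p_n-p_0$, so

$$\Gamma=A(p_n,p_0)+\tfrac13A(u^2,uv).$$

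Since $|u|=d$ and $|u||v|=2\sin\varphi$, Lemma 1 with $\psi=u$ yields

$$A(p_n,p_0)\ge\Gamma-\frac4{3\pi}d^2\sin\varphi.\tag{7}$$

This proves (4).

**Step 3: Cycles.** Suppose $p_n=p_0$, so that $\Gamma=d=0$. Lemma 2 with $\vartheta\in(\theta,\pi)$ and (6) give $S\le(\theta/\vartheta)S$. Hence $S=0$, and every $J_t$ vanishes.

A nonconstant replicator orbit of period $T$ has action $S=\int_0^Tp\cdot(Ap)^2\,\mathrm dt>0$. The squared speed of $\sqrt p$ is $\frac14p\cdot(Ap)^2$, so $\ell^2\le TS/4$. Letting $\vartheta\to\pi$ in Lemma 2 gives $S\le TS/\pi^2$, so $T\ge\pi^2$. $\blacksquare$

**Proof of Corollary 1.** Follow the mixture from $p_t$ to its improvement, then a straight segment in square-root coordinates to $\sqrt{p_{t+1}}$. The mixture pieces have total action $S$ and length $\ell$ satisfying (6). The straight pieces have total length at most $\Xi$. Their action is at least $-2\Xi$, because $|A(2\psi\dot\psi,\psi^2)|\le2|\dot\psi|$ in the unit ball.

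Take $\vartheta=\arctan3$. By Cauchy–Schwarz, $(\ell+\Xi)^2/\vartheta\le\ell^2/\theta+\Xi^2/(\vartheta-\theta)$. Lemma 2 and (6) give

$$\Gamma\ge-2\Xi-\frac{4\Xi^2}{\pi(\vartheta-\theta)}+\frac4{3\pi}d^2 ,$$

and (7) finishes the proof. $\blacksquare$

### C. Proof of Theorem 2

The constants in $O(\cdot)$ below are absolute and do not depend on $c$, which is taken sufficiently small. Note that $\varepsilon\le c$.

Let $C_t=\operatorname{diag}(p_t)-p_tp_t^\top$. Write $\langle f,g\rangle_t=f\cdot C_tg$ for covariance under $p_t$, $\|f\|_t$ for standard deviation, and $\operatorname{osc}f=\max f-\min f$. Then

$$\|Au\|_\infty\le\|u\|_1,\qquad\|C_tf\|_1\le\|f\|_t\le\|f\|_\infty,\qquad\langle f,AC_tf\rangle_t=0.\tag{8}$$

If $p_{t+1}\propto p_te^v$ with $\operatorname{osc}v\le1$, and $\Delta_t=p_{t+1}-p_t$, then

$$\begin{aligned}\|f\|_{t+1}&=(1+O(\operatorname{osc}v))\|f\|_t,&\|\Delta_t\|_1&=O(\|v\|_t),\\ \|(C_{t+1}-C_t)f\|_1&=O(\|v\|_t\|f\|_t),&\|\Delta_t-C_tv\|_1&=O(\|v\|_t^2).\end{aligned}\tag{9}$$

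To see (9), consider $q_s\propto p_te^{sv}$ for $s\in[0,1]$. The ratio $q_s/p_t$ lies between $e^{-\operatorname{osc}v}$ and $e^{\operatorname{osc}v}$, so variances change by at most these factors. With bars denoting centering under $q_s$, we have $\partial_sq_s=q_s\bar v$ and $\partial_s(q_s\bar f)=q_s(\bar v\bar f-\mathbb E_{q_s}\bar v\bar f)$. Integrate and apply Cauchy–Schwarz.

Set $a_t=Ap_t$ and $\alpha_t=1/(1+\lambda_t^2)$. Algorithm 1 can be written as $p_t\propto p_{\rm ref}\exp(z_t)$, where

$$z_0=0,\qquad z_{t+1}=z_t+\alpha_te_t,\qquad e_t:=\lambda_ta_t-z_t,\qquad\lambda_{t+1}=\lambda_t+\varepsilon\alpha_t .$$

The vector $e_t$ is the tracking error. Define

$$\sigma_t=\|e_t\|_t,\qquad g_t=\lambda_tAC_te_t+\varepsilon a_t-e_t .$$

**Step 1: The tracking error changes slowly.** We prove by induction that

$$\|g_t\|_t\le\sigma_t/8,\qquad\operatorname{osc}e_t\le11c.\tag{10}$$

This holds at $t=0$, where $e_0=\varepsilon a_0$ and $g_0=\varepsilon AC_0e_0$. Assume it at time $t$, and drop that subscript. By (8),

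$$\varepsilon\langle e,a\rangle=\sigma^2+\langle e,g\rangle\ge\tfrac78\sigma^2,\tag{11}$$

so $\sigma\le2\varepsilon\|a\|\le2c$.

We have $\log(p/p_{\rm ref})\le L-1$, and $u\log^2u\le1$ on $(0,1]$. Therefore

$$\|z\|^2\le\mathbb E_p\log^2(p/p_{\rm ref})\le(L-1)^2+1\le L^2 .$$

It follows that $\lambda\|a\|\le\|z\|+\sigma\le2L$, and hence

$$\lambda\sigma\le4c,\qquad\|g+e\|_\infty\le\lambda\sigma+\varepsilon\le5c.\tag{12}$$

Apply (9) with $v=\alpha e$. Then $e_{t+1}=e+\alpha g+R$, where

$$R=\lambda A(\Delta-\alpha Ce)+\varepsilon\alpha A\Delta,\qquad\|R\|_\infty=O(c\alpha^2\sigma).$$

Writing $e_{t+1}=(1-\alpha)e+\alpha(g+e)+R$ gives

$$\operatorname{osc}e_{t+1}\le11c(1-\alpha)+\alpha(10c+O(c^2))\le11c .$$

Also $|\sigma_{t+1}-\sigma|\le(\frac18+O(c))\alpha\sigma$, so

$$\sigma_{t+1}\ge(1-\alpha_t/4)\,\sigma_t.\tag{13}$$

Next, expand

$$\begin{aligned}g_{t+1}={}&\big[(1-\alpha)g+\alpha\lambda ACg\big]+(\lambda AC-I)R\\&+\lambda A(C_{t+1}-C)e_{t+1}+\varepsilon\alpha AC_{t+1}e_{t+1}+\varepsilon A\Delta .\end{aligned}$$

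By (8), the bracket has squared norm at most $((1-\alpha)^2+\alpha^2\lambda^2)\|g\|^2=(1-\alpha)\|g\|^2$. Each of the other four terms has supremum norm $O(c\alpha\sigma)$, by (9), (12) and $(1+\lambda)\alpha\le2$. Thus

$$\|g_{t+1}\|_{t+1}\le\big(1-\tfrac\alpha2+O(c\alpha)\big)\frac\sigma8\le\big(1-\tfrac\alpha4\big)\frac\sigma8\le\frac{\sigma_{t+1}}8 .$$

This closes the induction, so (10)–(13) hold at all times.

If $\sigma_0=0$, then $a_0$ is constant with mean zero under $p_0$, and $p_{\rm ref}$ is a Nash equilibrium. So $\sigma_0>0$, and (13) gives $\sigma_t>0$ for all $t$.

For the next two steps, fix $s<t$ and put

$$G=A(p_t,p_s),\qquad U=\sum_{j=s}^{t-1}\alpha_j=\frac{\lambda_t-\lambda_s}\varepsilon .$$

**Step 2: If $G\le0$, then $U$ is bounded.** Suppose $G\le0$. Label the two times $k,k'$ so that $\sigma:=\sigma_k\ge\sigma_{k'}$. Let $D=p_{k'}-p_k$, $d=d(p_s,p_t)$ and $J=J(p_s,p_t)$. For any $f$ and either $j\in\{s,t\}$,

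$$|D\cdot f|\le2d\|f\|_j+d^2\operatorname{osc}f.\tag{14}$$

Indeed, center $f$ under $p_j$ and write $\pm D=2u\sqrt{p_j}+u^2$, where $u$ is the difference of the two square roots.

Since $\lambda a=z+e$ at both times, the computation in (5) becomes

$$\varepsilon UG=J+(p_t-p_s)\cdot(e_t-e_s).$$

By (10) and (14), $4d^2\le J+\varepsilon U|G|\le4d\sigma+22cd^2$. For $22c\le2$ this gives

$$d\le2\sigma,\qquad J+\varepsilon U|G|\le16\sigma^2.\tag{15}$$

Now take the covariance under $p_k$ of $e_k$ with both sides of

$$(\lambda_{k'}-\lambda_k)\,a_{k'}=(z_{k'}-z_k)+(e_{k'}-e_k)-\lambda_kAD .$$

On the left, $a_{k'}=a_k+AD$ and $\|D\|_1\le4\sigma$. By (11), the covariance has absolute value at least $U(\frac78-4\varepsilon)\sigma^2\ge U\sigma^2/2$. We bound the three terms on the right using (14) and (15).

- The vector $D-p_k\log(p_{k'}/p_k)$ is nonnegative and sums to $\mathrm{KL}(p_k\|p_{k'})\le J$. Hence $|\langle e_k,z_{k'}-z_k\rangle_k|\le|D\cdot e_k|+J\operatorname{osc}e_k=O(\sigma^2)$.
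- The triangle inequality gives $\|e_{k'}\|_k\le\sigma_{k'}+d\operatorname{osc}e_{k'}=O(\sigma)$. Hence $|\langle e_k,e_{k'}-e_k\rangle_k|=O(\sigma^2)$.
- Skew-symmetry gives $-\lambda_k\langle e_k,AD\rangle_k=D\cdot(g_k+e_k)-\varepsilon D\cdot a_k$. The first part is $O(\sigma^2)$ by (10) and (12). The second has absolute value $\varepsilon|G|\le16\sigma^2/U$.

Dividing by $\sigma^2>0$ gives $U=O(1+1/U)$. So $U\le U_0$ for an absolute constant $U_0$ that does not depend on $c$.

**Step 3: If $U\le U_0$, then $G>0$.** For $s\le i\le j<t$, (13) gives $\sigma_i\le e^U\sigma_j$. By (9), $\|p_j-p_s\|_1=O(Ue^U\sigma_j)=O(\sigma_j)$. Using (9) and (11),

$$\begin{aligned}\Delta_j\cdot a_s&=\alpha_j\langle e_j,a_j\rangle_j-\alpha_j\langle e_j,A(p_j-p_s)\rangle_j+O(\alpha_j^2\sigma_j^2)\\&\ge\alpha_j\sigma_j^2\Big(\frac7{8\varepsilon}-O(1)\Big)>0\end{aligned}$$

for small $c$. Summing over $j$ gives $G=(p_t-p_s)\cdot a_s>0$. Together with Step 2, this rules out $G\le0$ for every pair $s<t$.

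**Step 4: The gap.** Since $\mathbb E_{p_t}a_t=0$, centering the identity $\lambda_ta_t=z_t+e_t$ gives

$$\lambda_ta_t(y)\le\log\frac{p_t(y)}{p_{\rm ref}(y)}-\mathrm{KL}(p_t\|p_{\rm ref})+11c\le L .$$

So $\operatorname{gap}(p_t)\le L/(2\lambda_t)$. By convexity, $\lambda_t+\lambda_t^3/3$ grows by at least $\varepsilon$ per iteration.

If $\lambda_t\ge1$, then $\lambda_t^3\ge3\varepsilon t/4$, and $\operatorname{gap}(p_t)\le L(\varepsilon t)^{-1/3}$. If $\lambda_t<1$, then $\varepsilon t<4/3$, and the same bound holds because the gap never exceeds $\frac12$. Substituting $\varepsilon=c/L$ completes the proof. $\blacksquare$

### D. Proof of Theorem 3

**The instance.** For odd $N\ge3$, take the carousel preference on $\mathbb Z/N\mathbb Z$, given by $A_{yy'}=\operatorname{sgn}\sin(2\pi(y-y')/N)$. It annihilates constant vectors. For $\chi_k(y)=e^{-2\pi iky/N}$ with $1\le k<N$, summing a geometric series gives

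$$\tfrac1NA\chi_k=i\omega_k\chi_k,\qquad N\omega_k=\begin{cases}\cot(\pi k/2N),&k\text{ odd},\\-\tan(\pi k/2N),&k\text{ even}.\end{cases}$$

Write $\omega=\omega_1$, which tends to $2/\pi$ as $N\to\infty$.

Say that a policy has *amplitude* $w\in\mathbb C$ if it equals $(1+\delta\operatorname{Re}(w\chi_1))/N+O(\delta^2)$ as $\delta\to0$. Here $N$ and the number of steps are fixed before $\delta\to0$. Policies $p',p$ with amplitudes $w',w$ satisfy, up to $O(\delta^3)$,

$$A(p',p)=\frac{\delta^2\omega}2\operatorname{Im}(w'\bar w),\qquad J(p',p)=4d(p',p)^2=\frac{\delta^2}2|w'-w|^2.\tag{16}$$

Give $p_0=p_{\rm ref}$ amplitude $w_0=1$. Expanding (1) with constant parameters and $\alpha=\tau/\eta$ gives

$$w_{t+1}=\mu w_t+\alpha,\qquad\mu=1-\alpha+\frac{i\omega}{2\eta}.$$

**(a)** Here $\alpha=0$, so $w_n=\mu^n$ has argument $n\arctan(\omega/2\eta)$. For the stated $n$ and large $N$, this lies in $(\pi,2\pi)$. The merged policy has amplitude $(1+w_n)/2$. By (16), all three comparisons have the sign of $\operatorname{Im}w_n<0$ for small $\delta$.

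The bound on $n$ follows from $\arctan x\ge x/(1+2x/\pi)$ for $x\ge0$. The difference of the two sides vanishes at $0$ and at infinity, and its derivative changes sign once, from positive to negative.

**(b)** By (16), $A(p_n,p_0)/d^2\to4\omega\operatorname{Im}w_n/|w_n-1|^2$ as $\delta\to0$. Let $n,N\to\infty$ with $\eta=n/(2\pi\theta)$. Then $w_n\to e^{2i\theta}$, and the ratio tends to $\frac4\pi\cot\theta$.

**(c)** Take policies with amplitudes $e^{2\pi it/n}$. By (16), every step satisfies (2) for small $\delta$ once $\eta<\frac\omega4\cot(\pi/n)$. This holds for large $N$.

For the flow we use Lyapunov's center theorem. It concerns an equilibrium of a smooth vector field that is a nondegenerate critical point of a first integral. If $\pm i\omega\ne0$ are simple eigenvalues there and no other eigenvalue lies in $i\omega\mathbb Z$, then there are nearby periodic orbits with periods tending to $2\pi/\omega$.

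On the simplex, $\sum_y\log p(y)$ is such an integral at the uniform policy. The eigenvalues $i\omega_k$ are nonzero, and $|\omega_k|<\omega$ unless $k\in\{1,N-1\}$. The theorem applies, and $2\pi/\omega\to\pi^2$.

**(d)** We have $w_t=w_*+(1-w_*)\mu^t$, where $w_*=\alpha/(1-\mu)\ne1$. Since $\mu$ is not real, for each $b\ne0$ the sequence $\operatorname{Im}(b\mu^t)/|\mu|^t$ falls below a fixed negative number infinitely often.

If $|\mu|>1$, it follows that $\operatorname{Im}(w_t\bar w_0)<0$ for some $t$. If $|\mu|\le1$, then $\alpha>0$ and $w_*\ne0$, so $\operatorname{Im}(w_*\bar w_s)<0$ for some $s$. The Cesàro means of $w_t$ tend to $w_*$, so $\operatorname{Im}(w_t\bar w_s)<0$ for some $t>s$. In both cases (16) gives a regression.

**(e)** We may assume $\delta<1/2$. Use three responses with $A_{21}=\delta$, $A_{32}=1$ and $A_{31}=2\delta-1$, and let $p_0=(1-\delta/5,\ \delta/10,\ \delta/10)$. Each coordinate of $Ap_0$ is within $0.4\delta$ of $(0,\delta,2\delta-1)$. As $\eta\to0$, the policy $p_1$ therefore concentrates on response 2.

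The limit of $Ap_0+Ap_1$ is then within $0.4\delta$ of $(-\delta,\delta,2\delta)$. So $p_2\propto p_0\exp((Ap_0+Ap_1)/2\eta)$ concentrates on response 3, whose win rate against $p_0$ is at most $1.2\delta$. $\blacksquare$
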